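# LOCATING A MINIMUM FROM DIFFERENCES OF OBSERVATIONS: THE COST OF AN UNKNOWN UNIMODAL ERROR DENSITY

Claude

*Autonomous unpublished manuscript*

## Summary

A Kiefer-Wolfowitz procedure sees a function only through differences of two noisy readings. Obremski [11] matched the known-density asymptotics without knowing the density $g$ of the error of a difference, for each fixed regular unimodal $g$. We ask what ignorance of $g$ costs uniformly in $g$, when the two readings have independent, identically distributed errors. The function has a bounded second or third derivative, and its slope grows at least linearly away from the minimum. For procedures which see only the differences, $N$ differences with $g$ unknown are worth, in the worst case, $N^{a+o(1)}$ differences with $g$ known. Here $a=7/8$ if only $g$ is assumed unimodal, $a=23/24$ if the error of a single reading has a unimodal density, and $a=1$ if that density is also symmetric. One procedure attains all three exponents, up to an additive error smaller than every power of $1/N$.

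## 1. Introduction

To find the point $\theta$ at which a function $f$ is least, the procedure of Kiefer and Wolfowitz [10] takes noisy readings in pairs and uses the differences

$$Y_i=f(x_i+c_i)-f(x_i-c_i)+Z_i ,\qquad i=1,\dots,N. \tag{1.1}$$

Abdelhamid [1] found the best transformation of the $Y_i$ when the density $g$ of the $Z_i$ is known. Obremski [11], building on Fabian [8], obtained the same limit law with $g$ estimated. He takes $g$ to be symmetric, unimodal and continuously differentiable, with mean zero and finite Fisher information. In his Remark 2.5 the symmetry is explained by the representation

$$Z=\varepsilon-\varepsilon',\qquad \varepsilon,\ \varepsilon' \text{ independent and identically distributed.} \tag{1.2}$$

But (1.2) says much more than that $g$ is symmetric. We ask how far it protects an experimenter who does not know $g$ and wants a guarantee for all $g$ at a given $N$.

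The natural yardstick is the Hellinger modulus of Donoho and Liu [6]. Put

$$H_g^2(t)=\tfrac12\int\big(\sqrt{g(x)}-\sqrt{g(x-t)}\big)^2dx,\qquad \omega_g(u)=\sup\{t\ge0:\ H_g^2(t)\le u\}.$$

If $g$ is known and $f^{(k)}$ is bounded, $k=2$ or $3$, the best error is essentially $\omega_g(1/N)^{1-1/k}$; see Theorem 4.1(iii) and Remark 4.3. For fixed regular $g$ this gives the usual orders $N^{-1/4}$ and $N^{-1/3}$. We find the largest $a$ for which one procedure has error essentially $\omega_g(N^{-a+o(1)})^{1-1/k}$ throughout a class of densities satisfying (1.2).

| Class | Assumption added to (1.2) | Exponent |
|---|---|---|
| $\mathcal G_1$ | $g$ is unimodal | $a_1=7/8$ |
| $\mathcal G_2$ | $\varepsilon$ has a unimodal density | $a_2=23/24$ |
| $\mathcal G_3$ | $\varepsilon$ has a symmetric unimodal density | $a_3=1$ |

Thus allowing skewness in the individual readings costs a power of $N$, although the errors actually observed are symmetric in every case.

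The closest earlier work concerns estimation of a center of symmetry. Compton and Valiant [5] attain the exponent 1 for mixtures of a bounded number of symmetric log-concave densities with a common center. They also show that no exponent above $9/10$ is possible over all symmetric unimodal densities. Wang and Gao [15] attain the exponent 1 without logarithmic loss for symmetric unimodal densities with monotone hazard rate, and Compton and Schramm [4] extend the result for mixtures to linear regression. These positive results cover none of the three classes, each of which contains the Cauchy density. The lower bound of [5] does not impose (1.2). Our Theorem 3.4, which includes the location problem, lowers $9/10$ to $7/8$ even under (1.2).

The difficulty is caused by many small steps in $g$, which are informative only if their positions are known. Under (1.2) such steps must be accompanied by a peak at the origin, whose position is known. The exponents measure how many steps can be present while this peak remains undetectable.

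From [5] we take the comparison of square roots of counts in reflected intervals, and the use of random step densities for lower bounds. We also use Maurey's sampling argument [12] and random phases in the manner of Salem and Zygmund [14]. Recursions driven by signs go back to Fabian [7]. The two-function comparison in Section 4 is standard ([3], [13]).

Section 2 studies a rule for the sign of a difference, Section 3 constructs the unfavorable errors, and Section 4 gives the main result. The unfavorable densities satisfy Obremski's assumptions but depend on $N$, so there is no conflict with his theorem. Procedures which retain the individual readings are not considered. We have not optimized the logarithms, and our procedure is not computationally efficient.

## 2. A rule for the sign of a difference

### 2.1. *Basic notation*

The letters $C,c$ denote positive constants which may change from line to line. In this section they are absolute. We write $G(B)=\int_Bg$ and $r=\sqrt g$. Symmetric unimodal densities are taken right continuous on $(0,\infty)$, and $\mu$ is the measure there with $\mu(x,y]=g(x)-g(y)$.

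A convolution of symmetric unimodal functions, on the line or on the integers, is symmetric unimodal; this is seen by writing each as a mixture of indicators of centered intervals. Since $1-H_g^2=r*r$, the function $H_g$ is non-decreasing on $[0,\infty)$. It is also continuous and subadditive. The inequalities of Hoeffding and Bernstein are used as in [2], Chapter 2.

### 2.2. *Assumption*

The numbers $k\in\{2,3\}$ and $M\ge3$ are known. The function $f$ is $k$ times differentiable on the line, with $|f^{(k)}|\le M$. For some $\theta\in[-1,1]$ we have $(x-\theta)f'(x)\ge(x-\theta)^2$ for all $x$.

### 2.3. *Assumption*

The observations are given by (1.1). The pair $(x_i,c_i)$ may depend on $Y_1,\dots,Y_{i-1}$ and on independent randomization. Each $Z_i$ is independent of the past and has density $g\in\mathcal G_1$.

### 2.4. *Remark*

We have $\mathcal G_3\subset\mathcal G_2\subset\mathcal G_1$. The second inclusion is due to Hodges and Lehmann [9], and also follows from (2.7.5). No moments or smoothness are required of the errors.

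### 2.5. *The rule*

Let $Y_1,\dots,Y_{2n}$ be independent with density $g(\cdot-\Delta)$, where $n\ge20$. Put $\eta=(\log n)/n$.

(i) *The families $\mathcal A_m$.* Let $\mathcal A_m$ consist of the subsets of $\{1,\dots,n\}$ which have at most $m$ elements or have the form

$$\Big\{i:\ i_0\le i\le n,\ \sum_{j=1}^m\sin(\alpha_ji+\beta_j)>u\Big\},\qquad \alpha_j,\beta_j\in n^{-3}\mathbb Z\cap[0,2\pi],$$

with $i_0\ge1$ and $u$ real. Then $\log|\mathcal A_m|\le Cm\log n$, the family is closed under deletion of initial segments, and $\mathcal A_m=\mathcal A_n$ for $m\ge n$.

(ii) *Selection of sets.* Write $A^u=\{x:\operatorname{dist}(x,A)\le u\}$. For each $\tau\in2^{\mathbb Z}$ and all integers $1\le m\le n$ and $2\le s\le2n$, put

$$\psi_A(x)=\min\{1,(2-\operatorname{dist}(x,A)/s)_+\},$$

$$\hat\Theta(A)=\frac{\sum_{i\le n}s\,\psi_A'(|Y_i|/\tau)}{\big(\#\{i\le n:|Y_i|/\tau\in A^{3s}\}+m\log n\big)^{1/2}},$$

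with $\psi'_A=0$ at corners. Maximize $\hat\Theta$ over those $A\in\mathcal A_m$ which lie in $[4s,\infty)$, breaking ties by a fixed order in which the empty set comes first. If $\hat A$ is the maximizer, retain the set $\tau\hat A^{3s}$. It is empty unless some $|Y_i|/\tau$ lies in $[1,7n]$, so at most $Cn^4$ distinct sets are retained.

(iii) *Decision.* Let $\mathcal B$ consist of the retained sets and all intervals in $(0,\infty)$. With $n(B)=\#\{i>n:Y_i\in B\}$, put $S(B)=\sqrt{n(B)}-\sqrt{n(-B)}$. The output is the sign of $\max_{\mathcal B}S+\min_{\mathcal B}S$.

### 2.6. *Lemma*

*Let $g$ be symmetric unimodal and $1/2<\Delta\le1$. Suppose the output differs from $1$ with probability greater than $n^{-2}$. Then*

$$g(1)\le C\sqrt\eta,\qquad \sqrt{G[0,y]}\le\sqrt y\,r(1)+C\sqrt\eta\quad(y>0), \tag{2.6.1}$$

$$r(x)-r(y)\le C\sqrt{\eta(1+y-x)}\qquad(1\le x\le y), \tag{2.6.2}$$

*and, for every $m$, every non-empty $A\in\mathcal A_m$ and every integer $1\le l\le n$,*

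$$\mu\big(A+(0,l]\big)^2\le C\eta\,g(\min A)\,|A|\,(l+\sqrt m). \tag{2.6.3}$$

PROOF. Let $P$ be the law of $Y=Y_1$. With probability at least $1-n^{-2}/2$,

$$\big|\sqrt{n(\pm B)}-\sqrt{nP(\pm B)}\big|\le C\sqrt{\log n}\qquad\text{for all }B\in\mathcal B .$$

For retained sets this is Bernstein's inequality, applied conditionally on the first half of the sample. Intervals are bracketed between intervals whose ends are $j/n$-quantiles of $P$.

Take $\tau=1$, and put $P_A=\Pr(|Y|\in A^{3s})$ and

$$\Theta(A)=s\,\mathrm E\psi_A'(|Y|)\,(P_A+m\eta)^{-1/2}.$$

Integration by parts gives $\mathrm E\psi_A'(|Y|)=\int[\psi_A(y+\Delta)+\psi_A(y-\Delta)]\,\mu(dy)$. Also $P(B)-P(-B)=\int_B\mu(x-\Delta,x+\Delta]\,dx$ for $B\subset(1,\infty)$. Hence

$$2\mu(A^{s-1})\le\mathrm E\psi_A'(|Y|)\le2\mu(A^{2s+1})\le2\big[P(A^{3s})-P(-A^{3s})\big]. \tag{2.6.4}$$

Since $|s\psi'_A|\le1_{A^{3s}}$, Bernstein's inequality shows that the following hold for all $m,s,A$, with probability at least $1-n^{-2}/2$. The denominator of $\hat\Theta(A)$ is within constant factors of $(nP_A+m\log n)^{1/2}$. The numerator differs from its mean by at most $C\sqrt{m\log n}$ times this quantity. Consequently $\Theta(A)\le C(\Theta(\hat A)+\sqrt{m\eta})$.

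Fix an outcome in both events at which the output is not $1$. As $P(B)\ge P(-B)$ on $\mathcal B$, we have $\max S\le-\min S\le C\sqrt{\log n}$. Therefore

$$\sqrt{P(B)}-\sqrt{P(-B)}\le C\sqrt\eta,\qquad P(B)-P(-B)\le C\sqrt{\eta P(B)}\qquad(B\in\mathcal B). \tag{2.6.5}$$

The choices $B=(0,\infty)$ and $B=(\Delta,\Delta+y]$ give (2.6.1).

The function $F(u)=G[u-\Delta,u+\Delta]$ is non-increasing for $u\ge0$. For $B=(x-\Delta,y+\Delta]$ we have $P(B)-P(-B)=F(x-\Delta)-F(y+\Delta)$ and $P(B)\le(2+y-x)F(x-\Delta)$. Thus

$$\sqrt{F(x-\Delta)}-\sqrt{F(y+\Delta)}\le C\sqrt{\eta(2+y-x)}.$$

The left side is at least $\sqrt{2\Delta}\,(r(x)-r(y))$, which proves (2.6.2).

For (2.6.3) we may assume $m\le n$. Put $s=l+\lceil\sqrt m\rceil$, $x_0=\min A$ and $A_1=A\cap[x_0+4s,\infty)$. If $g(x_0)\le\eta s$ the claim is immediate, since its left side is at most $g(x_0)^2$. Suppose $g(x_0)>\eta s$. By (2.6.4) and (2.6.5), $\Theta(\hat A)\le Cs\sqrt\eta$, so $\Theta(A_1)\le Cs\sqrt\eta$. Now $P_{A_1}\le12|A|s\,g(x_0)$ and $m\eta\le s\,g(x_0)$. By (2.6.4),

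$$\mu(A_1+(0,l])^2\le C\eta(P_{A_1}+m\eta)\le C\eta\,|A|s\,g(x_0).$$

The rest of $A+(0,l]$ lies in $(x_0,x_0+5s]$, whose $\mu$-measure is at most $C\sqrt{\eta s\,g(x_0)}$ by (2.6.2). ∎

### 2.7. *Theorem*

*There is an absolute constant $C_0$ with the following property. If $\nu\in\{1,2,3\}$, $g\in\mathcal G_\nu$ and $|\Delta|>\omega_g(C_0\eta^{a_\nu}\log^3n)$, then Rule 2.5 returns the sign of $\Delta$ with probability at least $1-n^{-2}$.*

PROOF. The rule is odd, and is invariant under scaling by powers of 2. So assume $1/2<\Delta\le1$. It suffices to deduce $H_g^2(1)\le C\eta^{a_\nu}\log^3n$ from (2.6.1)–(2.6.3).

By symmetry and monotonicity,

$$H_g^2(1)=\int_{-1/2}^\infty(r(x)-r(x+1))^2dx\le C\int_0^1(r(y)-r(1))^2dy+C\sum_{i\ge1}(r(i)-r(i+1))^2 .$$

By (2.6.1), $r(y)-r(1)\le C\sqrt{\eta/y}$ and $G[0,\eta]\le C\eta$. So the integral over $(0,1)$ is at most $C\eta\log n$. The terms with $g(i)\le\eta$ sum to at most $\eta$. We may therefore assume $\rho_0:=r(1)>\sqrt\eta$.

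The remaining indices are less than $1/(2\eta)$. Divide them into at most $C\log n$ groups $\{x_0,\dots,x_1\}$ on which $\rho/2<r\le\rho$, where $\rho=\rho_0,\rho_0/2,\dots$. Any single term is at most $C\eta$ by (2.6.2). It is thus enough to prove for each group that

$$\mathcal E:=\rho^{-2}\sum_{x_0\le i<x_1}(g(i)-g(i+1))^2\le C\eta^{a_\nu}\log^2n . \tag{2.7.1}$$

We shall use the following bounds on the peak at the origin, which follow from (2.6.1) and (2.6.2):

$$\rho_0\le C\eta^{1/4},\qquad G[0,1]\le C\rho_0^2,\qquad G[0,y]-y\,g(L)\le C\rho_0\sqrt{\eta L}\quad(0<y\le1\le L). \tag{2.7.2}$$

(i) *The class $\mathcal G_1$.* Let $u_i=\int g(x)(1-|x-i|)_+dx$. By (1.2) the characteristic function of $g$ is non-negative, so this sequence is positive definite. Hence $u_i=\int_{[0,\pi]}\cos(i\lambda)\Lambda(d\lambda)$ with $\Lambda\ge0$. By (2.7.2), for integers $L\ge1$,

$$\Lambda\big(\pi/(2L),\pi/L\big]\le u_0-u_L\le2\int_0^1\big(G[0,y]-y\,g(L+1)\big)dy\le C\eta^{3/4}\sqrt L .$$

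Summing over $L=1,2,4,\dots$, we get

$$W:=\int2\sin(\lambda/2)\,\Lambda(d\lambda)\le C\eta^{3/4}. \tag{2.7.3}$$

Also $W\le2u_0\le2$. Put

$$d_i=u_{i+1}-u_{i+2}=\int\sin\big((i+\tfrac32)\lambda\big)\,2\sin(\lambda/2)\,\Lambda(d\lambda).$$

By monotonicity, for $i\ge1$,

$$0\le d_i\le g(i)-g(i+3),\qquad g(i+2)-g(i+3)\le d_i+d_{i+1}+d_{i+2}. \tag{2.7.4}$$

Let $\eta^{7/8}\le z\le W$ and $m=\lceil C(W/z)^2\log n\rceil$. Draw $\lambda_1,\dots,\lambda_m$ independently from $2W^{-1}\sin(\lambda/2)\Lambda(d\lambda)$. By Hoeffding's inequality, for some outcome $(W/m)\sum_j\sin((i+\frac32)\lambda_j)$ is within $z/8$ of $d_i$ for all $1\le i\le n$. Rounding frequencies and phases to $n^{-3}\mathbb Z$ changes it by less than $z/8$. Thresholding at $3z/4$ now gives a set $A\in\mathcal A_m$, contained in $[x_0,n]$, which includes every index there with $d_i\ge z$ and on which $d_i\ge z/2$.

By (2.7.4), $\mu(A+(0,3])\ge|A|z/6$. So (2.6.3) and (2.7.3) yield

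$$|A|z^2\le C\eta\rho^2\sqrt m\le C\rho^2\eta^{7/4}z^{-1}\sqrt{\log n}.$$

Sum this over $z=2^j\eta^{7/8}$, $j\ge0$, noting that $d_i\le W$. The indices with $d_i<\eta^{7/8}$ contribute at most $\eta^{7/8}\sum_{i\ge x_0}d_i\le\eta^{7/8}\rho^2$ to $\sum d_i^2$. Hence

$$\sum_{x_0\le i\le n}d_i^2\le C\rho^2\eta^{7/8}\sqrt{\log n}.$$

This and (2.7.4) prove (2.7.1), the first two terms of $\mathcal E$ being covered by (2.6.2).

(ii) *A decomposition for $\mathcal G_2$ and $\mathcal G_3$.* Let $\varepsilon$ have density $p$ with mode 0. The sets $I_u=\{p>u\}$ are nested intervals, with ends $-\alpha_u\le0\le\beta_u$ and lengths $l_u$. For $x>0$,

$$g(x)=\iint_{u<v}\big(|I_u\cap(I_v+x)|+|I_u\cap(I_v-x)|\big)\,du\,dv .$$

It follows that $\mu$ has the density

$$\iint_{u<v}\big(1_{B^+_{uv}}+1_{B^-_{uv}}\big)\,du\,dv, \tag{2.7.5}$$

where $B^+_{uv}=(\beta_u-\beta_v,\beta_u+\alpha_v)$ and $B^-_{uv}=(\alpha_u-\alpha_v,\alpha_u+\beta_v)$. Both intervals have length $l_v$ and lie in $(0,l_u)$.

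Say that $u$ has type 1 if $0<l_u\le1$, and type $s\in\{2,4,\dots\}$ if $s/2<l_u\le s$. Let $w_s$ be the integral of $l_u$ over the $u$ of type $s$. Every pair $u<v$ contributes a non-negative amount to $G[0,1]-g(s)$. If both have type $s$ the amount is at least $l_ul_v/s$, since their contribution to $g$ decreases on $[0,s]$, vanishes from $s$ on, and has integral $l_ul_v$ there. By (2.7.2),

$$w_s\le C\min\{\rho_0s^{1/2},\ \rho_0^{1/2}\eta^{1/4}s^{3/4}\}. \tag{2.7.6}$$

On $(x_0,x_1)$ split (2.7.5) as $\phi_-+\phi_++\sum_s\phi_s$. Here $\phi_-$ collects the intervals with left end at most $x_0$, and is non-increasing. Next, $\phi_+$ collects the other intervals with right end at least $x_1$, and is non-decreasing. Finally, $\phi_s$ collects the remaining intervals with $v$ of type $s$. These lie inside $(x_0,x_1)$, so only $s\le1/\eta$ occur. With

$$\|\phi\|^2=\rho^{-2}\sum_{x_0\le i<x_1}\Big(\int_i^{i+1}\phi\Big)^2,$$

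we have $\sqrt{\mathcal E}\le\|\phi_-\|+\|\phi_+\|+\sum_s\|\phi_s\|$.

By monotonicity and (2.6.2), the $j$th largest of the numbers $\int_i^{i+1}\phi_\pm$ is at most $C\rho\sqrt{\eta/j}$. So $\|\phi_\pm\|^2\le C\eta\log(1/\eta)$.

Cut $(x_0,\infty)$ into consecutive blocks of length $s$. Let $E_j$ be the integral of $\phi_s/\rho$ over the $j$th block, and put $\Sigma=\sum_jE_j\le\rho$. For $s\ge2$ the intervals making up $\phi_s$ are longer than $s/2$, so $\phi_s(x)\le(2/s)\int_{x-s}^{x+s}\phi_s$. Thus for every $s$,

$$\|\phi_s\|^2\le Cs^{-1}\sum_jE_j^2\le C\Sigma^2/s,\qquad \rho\Sigma\le2hw_s, \tag{2.7.7}$$

where $h$ is the measure of the set of $u$ contributing to $\phi_s$. Each such $u$ has $l_u>x_0\ge1$ and has type at least $s$.

If $\rho=\rho_0$, then (2.7.6) gives

$$h\le\sum_{s'\ge\max(2,s)}2w_{s'}/s'\le C\rho_0^{1/2}\eta^{1/4}s^{-1/4}.$$

Hence $\Sigma\le C\sqrt{\eta s}$ and $\|\phi_s\|^2\le C\eta$, so $\mathcal E\le C\eta\log^2n$. We may now assume $\rho\le\rho_0/2$. Then $r(1)-r(x_0)\ge\rho_0/2$, and (2.6.2) gives

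$$x_0\ge c\rho_0^2/\eta . \tag{2.7.8}$$

Observe also that $g(x)\ge u^2(l_u-|x|)_+$, because $p\ge u1_{I_u}$.

(iii) *The class $\mathcal G_3$.* Here $\alpha_u=\beta_u=l_u/2$ is the midpoint of $B^\pm_{uv}$. For a contributing $u$ we therefore have $\beta_u>x_0$ and $\rho^2\ge g(\beta_u)\ge u^2x_0$. By (2.7.8), $h\le C\rho\sqrt\eta/\rho_0$. The first bound in (2.7.6) gives $\Sigma\le C\sqrt{\eta s}$ again, and (2.7.1) follows.

(iv) *The class $\mathcal G_2$.* For a contributing $u$ we have $C\rho_0^2\ge G[0,1]\ge u^2x_0/2$, so $h\le C\sqrt\eta$. Since $w_s\le C\eta^{3/8}s^{3/4}$,

$$\Sigma^2\le\rho\Sigma\le C\eta^{7/8}s^{3/4}. \tag{2.7.9}$$

Let $m(z)$ be the number of blocks with $E_j\ge z$. Their left ends form a member of $\mathcal A_{m(z)}$, so (2.6.3) gives $m(z)z^2\le C\eta(s+\sqrt{m(z)})$. Hence

$$m(z)\le\min\{\Sigma/z,\ C\eta s/z^2\}+\min\{\Sigma/z,\ C\eta^2/z^4\}.$$

In $\sum E_j^2=\int_0^12z\,m(z)\,dz$, split the first part at $z=\eta$ and the second at $z=(\eta^2/\Sigma)^{1/3}$. This gives

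$$\sum_j E_j^2\le C\eta s\log(1/\eta)+C(\Sigma\eta)^{2/3}.$$

By (2.7.7) and (2.7.9), $\|\phi_s\|^2\le C\eta\log(1/\eta)+C\eta^{23/24}s^{-3/4}$. Summing the norms over dyadic $s\le1/\eta$ yields $\mathcal E\le C\eta^{23/24}$. ∎

## 3. Errors which conceal a shift

### 3.1. *Notation*

Fix $0<\delta<1/4$. For a large integer $\ell$ put $K=\ell^2$, $R=\ell^3$ and $\beta=\ell^{-\delta}$. The sign $\lesssim$ allows a constant times a fixed power of $\log\ell$. For a sequence $\Psi$ on $\mathbb Z$, write $|\Psi|$ for its sum, $\check\Psi(x)=\Psi(-x)$ and $\hat\Psi(\lambda)=\sum\Psi(x)e^{\mathrm ix\lambda}$. For $\Psi\ge0$ put

$$J(\Psi)=\sum_x\big(\sqrt{\Psi(x+1)}-\sqrt{\Psi(x)}\big)^2 .$$

The unit mass at 0 is $\mathbf 1_0$. A *Poisson array* is a family of independent Poisson variables indexed by $\mathbb Z$. Arrays with means $\Psi$ and $\Psi'$ have Hellinger affinity $\exp(-\frac12\|\sqrt\Psi-\sqrt{\Psi'}\|_2^2)$. They are therefore within $\|\sqrt\Psi-\sqrt{\Psi'}\|_2$ in total variation.

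Suppose we are given an integer $D$ and $K$ disjoint *windows* in $\{1,\dots,D-1\}$, each made of $\ell$ consecutive integers. Let $\xi_j$ be uniform on the first $\ell-1$ points of the $j$th window, independently for different $j$. Define the random staircase

$$q(x)=\min\{1,(1-(x-D)/R)_+\}^2+K^{-1}\#\{j:x\le\xi_j\}\qquad(x\ge0),$$

with $q(x)=0$ for $x<0$. It decreases from $q(0)=2$ to $q(D+R)=0$. Put $\bar q=\mathrm Eq$.

### 3.2. *Lemma*

*Given $q$, take two independent Poisson arrays with means $\beta Rq(|x|)$ and $\beta Rq(|x-\vartheta|)$. Their joint laws for $\vartheta=0$ and $\vartheta=1$, averaged over $q$, are within $C\sqrt\beta$ in total variation.*

PROOF. When $|x|$ lies in no window, the means are non-random and only the first term of $q$ is affected by $\vartheta$. These coordinates contribute at most $C\sqrt\beta$.

The data from different windows are independent. Each window supplies four rows of length $\ell$, two from each array. Let $P_a$ be the law of a row whose first $a$ means exceed the baseline by $\beta\ell$. The baseline is constant in the window and is at least $\beta R$. The two laws are

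$$Q_0=\operatorname{ave}_aP_a^{\otimes4},\qquad Q_1=\operatorname{ave}_aP_a\otimes P_a\otimes P_{a+1}\otimes P_{a-1},\qquad1\le a<\ell .$$

The Poisson formula gives $\sum P_aP_b/P_c=e^{v(a,b)}$, where

$$v(a,b)=v_+(\min(a,b)-c)_++v_-(c-\max(a,b))_+,\qquad0<v_\pm\le\beta/\ell .$$

By convexity $1/Q_0\le\operatorname{ave}_c1/P_c^{\otimes4}$. So $\sum(Q_1-Q_0)^2/Q_0$ is at most the average over $a,b,c$ of

$$e^{2v(a,b)}\Big[e^{v(a+1,b+1)+v(a-1,b-1)}-2e^{v(a,b+1)+v(a,b-1)}+e^{2v(a,b)}\Big].$$

If $a,b,c$ are distinct, $v$ is affine on the segments involved and the bracket vanishes. The other triples form a fraction at most $C/\ell$, and for them the expression is at most $C\beta/\ell$. Thus each window has $\chi^2$-divergence at most $C\beta/\ell^2$. The $K$ windows together have $\chi^2$-divergence at most $C\beta$. ∎

### 3.3. *Lemma*

*Let $T\ge\ell$ and $\Gamma=Rq(|\cdot|)+\Psi$, where $\Psi\ge0$ is symmetric, summable and determined by $q$, and $|\Gamma|\ge T^2$. The windows may be random. Suppose that for a non-random $\Psi_*$,*

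$$J(\Psi_*)+\mathrm E\|\sqrt\Psi-\sqrt{\Psi_*}\|_2^2\lesssim1 . \tag{3.3.1}$$

*Given $q$, let the $Z_i$ be independent copies of $I+U+V$. The summands are independent, $I$ has law $\Gamma/|\Gamma|$, $U$ is uniform on $[-\frac12,\frac12]$, and $V$ has a fixed symmetric law. Observe*

$$Y_i=\vartheta d_i+Z_i,\qquad i\le N\le\beta T^2/2, \tag{3.3.2}$$

*where $d_i\in[-1,1]$ is chosen from the past. Then the total variation distance between the averaged laws for $\vartheta=0$ and $\vartheta=1$ tends to 0 as $\ell\to\infty$, uniformly in the rule for choosing the $d_i$.*

PROOF. Consider Poisson arrays with means $\beta\Gamma$ and $\beta\Gamma(\cdot-\vartheta)$. Given $q$, each is the sum of independent arrays for the two terms of $\Gamma$. Replacing $\Psi$ and its shift by $\Psi_*$ changes the laws by $\lesssim\sqrt\beta$. Lemma 3.2, applied conditionally on the windows, then shows that the distance for this experiment tends to 0.

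With probability tending to one, the arrays supply $N$ independent copies of $I$ and $N$ of $I+\vartheta$. From these we simulate (3.3.2) without knowing $\vartheta$. For $0\le d\le1$ the variables $U+d$ and $U+1\{U<d-\frac12\}$ have the same law. So draw $U$ and $V$. Add their sum to an unused copy of $I+\vartheta$ if $U<d_i-\frac12$, and to an unused copy of $I$ otherwise. If $d_i<0$, do this for $|d_i|$ and change the sign. ∎

### 3.4. *Theorem*

*Let $\nu=1$ and $T=\ell^4$, or $\nu=2$ and $T=\ell^{12}$. For large $\ell$ there is a prior on finitely many densities $g\in\mathcal G_\nu$, each smooth with mean zero and finite Fisher information, such that*

$$H_g^2(2)\ge c\,\ell^{1-\delta}T^{-2}, \tag{3.4.1}$$

*and such that the conclusion of Lemma 3.3 holds for errors $Z_i$ with density $g$.*

PROOF. We shall find $\Gamma$ as in Lemma 3.3 and, on an event of probability tending to one, a sequence $p\ge0$ with finite first moment and the following properties. The sequence $\tilde\Gamma=p*\check p$ is the convolution of $\Gamma$ with a fixed symmetric non-negative sequence. It is unimodal, and for all $j$,

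$$|\tilde\Gamma|\le CT^2,\qquad\tilde\Gamma(\xi_j)-\tilde\Gamma(\xi_j+1)\ge\ell,\qquad\tilde\Gamma(\xi_j-1)\le C\ell^{3+\delta}. \tag{3.4.2}$$

For $\nu=2$ the sequence $p$ is itself unimodal.

This suffices. Let $\varepsilon$ be the sum of a variable with law $p/|p|$ and an independent uniform variable on $[-\frac12,\frac12]$. Then $g$ interpolates $\tilde\Gamma/|\tilde\Gamma|$ linearly. Each of the $K$ intervals $[\xi_j-1,\xi_j]$ contributes at least $c\ell^2/(\ell^{3+\delta}T^2)$ to $\int(r(x)-r(x+2))^2dx$, and (3.4.1) follows.

Now add to $\varepsilon$ an independent normal variable with a sufficiently small variance, the same for the whole finite family. This makes $g$ smooth with finite information and preserves (3.4.1). It also preserves the class, since convolution with a normal density preserves unimodality. The errors have the form required in Lemma 3.3, and conditioning the prior on the good event changes the distances by $o(1)$.

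(i) *Construction for $\nu=2$.* Let the windows partition $\{T+1,\dots,T+R\}$, and put $D=T+R+1$. Take $p=R\mathbf 1_0+q$, which is non-increasing on $x\ge0$. Then

$$\tilde\Gamma=\Gamma=Rq(|\cdot|)+\Psi,\qquad\Psi=(R^2+2R)\mathbf 1_0+q*\check q .$$

All terms are symmetric unimodal, $T^2\le|\Gamma|\le CT^2$, and $\Gamma(x)\le CR$ for $x\ge T$. So (3.4.2) holds.

Define $\Psi_*$ by replacing $q*\check q$ with $\Omega=\bar q*\check{\bar q}$. Since $\bar q\ge1/4$ on $[0,D+R/2]$, we have $\Omega(x)\ge c(D+R-|x|)$ for $|x|\le D$. Hence

$$\sum_{|x|\le D}1/\Omega(x)\le C\log\ell . \tag{3.4.3}$$

The sequence $z=q-\bar q$ is a sum of $K$ independent centered terms, each of $l^1$-norm at most $1/\ell$. Also $\|z\|_2^2\le1/\ell$. So the difference

$$\Psi-\Psi_*=z*\check{\bar q}+\bar q*\check z+z*\check z$$

has mean square at most $C$ at every point. It vanishes for $|x|>D$. Thus (3.4.3) bounds the second term of (3.3.1).

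For the first term, note that $0\le\Omega(x)-\Omega(x+1)\le2\bar q(x)$ for $x\ge0$. The range $x\le D$ is covered by (3.4.3). For $x=D+R-y$ with $0<y<R$, we have $\bar q(x)=y^2/R^2$ and $\Omega(x)\ge y^3/(3R^2)$, so this range contributes at most $C$. The atom at 0 contributes at most $CR^4/T=C$. This proves (3.3.1).

(ii) *Construction of $\Gamma$ for $\nu=1$.* Let $e_m(x)=e^{-|x|/m}$ and

$$\Omega(x)=(e_T*e_T)(x)=\big(|x|+\coth(1/T)\big)e^{-|x|/T}.$$

The relative decrease $1-\Omega(x+1)/\Omega(x)$ lies in $[0,1/T]$ for $x\ge0$, and is at least $1/(3T)$ for $x\ge T$. Let $D$ be the largest integer with $\Omega(D)\ge12R$. Then $2T<D\lesssim T$, $\Omega(D+R)\ge4R$ and $\Omega(D-T-1)\le CR$.

Cut $\{D-T,\dots,D-1\}$ into $K$ runs of length $\ell^2$, and each run into $\ell$ windows. Choose one window from each run, uniformly and independently; $\bar q$ now includes the average over this choice. Put

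$$\Gamma=\Omega+\sigma+\phi,\qquad\sigma=\ell^2(\log\ell)^2\sum_{m=1,2,4,\dots;\ m\le\ell^2}e_m,\qquad\phi=R\,(q-\bar q)(|\cdot|).$$

For $x\ge0$, $\phi(x)-\phi(x+1)=\ell\sum_j[1\{\xi_j=x\}-\Pr(\xi_j=x)]$. The subtracted part is at most $2/\ell$. It occurs only on the runs, where $\Omega$ decreases by at least $4/\ell$ at each step. So $\Gamma$ is unimodal and falls by at least $\ell$ at each $\xi_j$. Moreover $\Gamma(\xi_j-1)\le CR$ and $|\Gamma|\le CT^2$.

The sequence $\Psi=\Psi_*=\Omega+\sigma-R\bar q(|\cdot|)$ is non-random and at least $\Omega/2$. In particular $|\Gamma|\ge T^2$. To bound $J(\Psi)$, divide the squared increments of its three terms by $\Omega$ and sum.

- For $\Omega$ the result is at most $C|\Omega|/T^2\le C$.
- For each $e_m$ it is at most $C/(mT)$, so for $\sigma$ it is $\lesssim\ell^4/T=1$.
- For $R\bar q(|\cdot|)$ it is at most $C$, because the decrements of $\bar q$ on $x\ge0$ are at most $2/R$ and sum to 2.

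Thus (3.3.1) holds.

(iii) *Positivity of $\hat\Gamma$.* The trigonometric polynomial $(1+\ell^{-2}-e^{\mathrm i\lambda})\hat\phi(\lambda)$ has degree at most $D+1$. It is a sum of $K$ independent centered terms bounded by $6\ell$, since each summand of $\phi$ has $l^1$-norm at most $2\ell^3$ and total variation at most $4\ell$.

Differentiation multiplies the supremum norm of a trigonometric polynomial by at most its degree. So Hoeffding's inequality on a grid of $CD$ points shows that the supremum is at most $\ell^2\log\ell$, with probability tending to one. On this event, for $|\lambda|\le\pi$ and $0\le v\le3$,

$$|\hat\phi^{(v)}(\lambda)|\le CD^v\,\frac{\ell^2\log\ell}{\ell^{-2}+|\lambda|}.$$

From $\hat e_m(\lambda)=\sinh(1/m)/(\cosh(1/m)-\cos\lambda)$ we see that $\hat e_m$ is of exact order $m/(1+m^2\lambda^2)$ and that $|\hat e_m^{(v)}|\le Cm^v\hat e_m$. Hence $\hat\sigma$ is of exact order $\ell^2(\log\ell)^2/(\ell^{-2}+|\lambda|)$, and $|\hat\phi|\le\hat\sigma/2$. Therefore $F=\hat\Gamma^{1/2}$ is positive, even and smooth, with

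$$0\le F-\hat e_T\lesssim\ell\,(\ell^{-2}+|\lambda|)^{-1/2},\qquad|F^{(v)}|\lesssim T^vF\quad(v\le3).$$

Writing $\lambda_j=\pi j/T$, so that $\lambda_\ell=\pi\ell^{-3}$, we obtain

$$\int_0^{\lambda_\ell}(F-\hat e_T)+\int_{\lambda_\ell}^\pi\hat e_T\lesssim\frac1\ell,\qquad\int_{\lambda_\ell}^\pi F^2\lesssim\ell^2,\qquad\int_0^\pi F\lesssim\ell . \tag{3.4.4}$$

(iv) *A nearly positive factor.* Fix $q$ in the good event. Let $\alpha_j$ be independent and uniform on $[0,2\pi)$ for $\ell<j<T$, and let $\alpha_j=0$ for $j\le\ell$ and $j=T$. Let $\gamma_j\in[0,2\pi)$ be congruent to $\alpha_{j+1}-\alpha_j$ modulo $2\pi$. Take a smooth real $\chi$ equal to 0 near 0 and to 1 near 1, and put

$$u(\lambda)=\exp\big\{\mathrm i\alpha_j+\mathrm i\gamma_j\,\chi\big(T(\lambda-\lambda_j)/\pi\big)\big\}\quad\text{on }[\lambda_j,\lambda_{j+1}],\qquad u(-\lambda)=\overline{u(\lambda)} .$$

Then $u$ is smooth and periodic, $|u|=1$ and $|u^{(v)}|\le CT^v$. The real sequence $p_0$ with $\hat p_0=Fu$ satisfies $p_0*\check p_0=\Gamma$. Put

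$$\zeta(x)=p_0(x)-e_T(x)=\frac1\pi\operatorname{Re}\int_0^\pi(Fu-\hat e_T)\,e^{-\mathrm ix\lambda}d\lambda .$$

By the Schwarz inequality and (3.4.4),

$$\sum_{j\ge\ell}\Big(\int_{\lambda_j}^{\lambda_{j+1}}F\Big)^2\lesssim\ell^2/T=\ell^{-2}.$$

In particular the two pieces $j=\ell$ and $j=T-1$ contribute $\lesssim1/\ell$. For $\ell<j<T-1$ the integrals of $Fue^{-\mathrm ix\lambda}$ over $[\lambda_j,\lambda_{j+1}]$ are centered, because $\alpha_j$ and $\gamma_j$ are independent. Those with even $j$ are independent, as are those with odd $j$. By Hoeffding's inequality, a union bound and (3.4.4), the phases can be chosen so that

$$|\zeta(x)|\lesssim1/\ell\qquad(|x|\le\ell^5).$$

For any choice of phases, three integrations by parts over the circle give

$$|\zeta(x)|\lesssim T^3\ell/|x|^3=\ell^{13}/|x|^3 .$$

(v) *A positive factor.* Let $L=\ell^{5-\delta}$, and let $\kappa$ be the probability sequence proportional to $(1+|x|/L)^{-3}$. Then $T\kappa(x)$ is of exact order $\ell^{\delta-1}$ for $|x|\le L$, and $\ell^{14-2\delta}/|x|^3$ for $|x|>L$. So $|\zeta|=o(T\kappa)$ uniformly in $x$. Since $\kappa*\kappa\le C\kappa$ and $e_T*\kappa\ge cT\kappa$, for large $\ell$ we have

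$$p:=p_0+p_0*\kappa\ \ge\ e_T*\kappa-|\zeta|-|\zeta|*\kappa\ >\ 0 .$$

The sequence $p$ has a finite first moment, and

$$\tilde\Gamma=p*\check p=\Gamma+2\Gamma*\kappa+\Gamma*\kappa*\kappa .$$

The last two terms are symmetric unimodal and are bounded by $C|\Gamma|/L\le C\ell^{3+\delta}$. Hence $\tilde\Gamma$ is unimodal and satisfies (3.4.2). ∎

## 4. The main result

We now combine Theorems 2.7 and 3.4. Constants may depend on $M$.

### 4.1. *Theorem*

*Consider functions satisfying Assumption 2.2 and observations satisfying Assumption 2.3. Let $a_1=7/8$, $a_2=23/24$ and $a_3=1$.*

(i) *For $N\ge N_0$, an absolute constant, the procedure in 4.2 uses at most $N$ differences and depends only on $N$, $k$ and $M$. For every $\nu\in\{1,2,3\}$, every $g\in\mathcal G_\nu$ and every $f$, with probability at least $1-1/N$,*

$$|\hat\theta-\theta|\le C\,\omega_g\big(CN^{-a_\nu}\log^6N\big)^{1-1/k}+2N^{-(\log N)/3}.$$

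(ii) *Let $\nu\in\{1,2\}$ and $a>a_\nu$. There is $b>0$ such that, for all large $N$ and every procedure using $N$ differences, some $f$ and some $g\in\mathcal G_\nu$ satisfy*

$$\Pr\Big\{|\hat\theta-\theta|>N^b\big(\omega_g(N^{-a})+N^{-1}\big)^{1-1/k}\Big\}\ge\frac13 .$$

*The density $g$ may be taken smooth, with mean zero and finite Fisher information.*

(iii) *For every $g\in\mathcal G_1$ and every procedure using $N$ differences, even one which depends on $g$, some $f$ satisfies*

$$\Pr\Big\{|\hat\theta-\theta|\ge c\,\min\big\{1,\omega_g\big(1/(10N)\big)\big\}^{1-1/k}\Big\}\ge\frac14 .$$

### 4.2. *The procedure*

(i) *The constants.* Put $j_0=\lceil\log^2N\rceil$, $n=\lfloor N/(2j_0)\rfloor$ and $\rho_j=(5/8)^j$. Define $c_j$ by $Mc_j^{k-1}=\rho_j/4$.

(ii) *The recursion.* Start at $X_0=0$. For $0\le j<j_0$, observe $2n$ differences at $(X_j,c_j)$. Let $S_j$ be the output of Rule 2.5 for these observations, and put

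$$X_{j+1}=X_j-\tfrac38\rho_jS_j .$$

(iii) *The estimate.* Take $\hat\theta=X_{j_0}$.

PROOF OF THEOREM 4.1. Let $\omega$ be the modulus appearing in Theorem 2.7, and put $\Delta_j=f(X_j+c_j)-f(X_j-c_j)$. With probability at least $1-j_0n^{-2}\ge1-1/N$, we have $S_j=\operatorname{sign}\Delta_j$ at every step with $|\Delta_j|>\omega$. We work on this event.

Taylor's formula gives $|\Delta_j-2c_jf'(X_j)|\le c_j\rho_j/4$. So if $|X_j-\theta|\ge\rho_j/4$, then $\Delta_j$ has the sign of $X_j-\theta$ and $|\Delta_j|\ge c_j\rho_j/4$. If $|X_j-\theta|<\rho_j/4$, any value of $S_j$ leaves $|X_{j+1}-\theta|\le\rho_{j+1}$. By induction, $|X_j-\theta|\le\rho_j$ up to and including the first index $j$ with $c_j\rho_j/4\le\omega$ or $j=j_0$.

The steps after this index total at most $\rho_j$. Hence

$$|\hat\theta-\theta|\le2\rho_j\le C\omega^{1-1/k}+2(5/8)^{j_0}.$$

Since $\eta\le CN^{-1}\log^3N$, this proves (i).

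For the lower bounds, fix a smooth compactly supported $\varphi$ with $0\le\varphi\le1$ and $\varphi'(0)=1$. Choose $t_0\in(0,1]$ with $t_0|\varphi''|\le1$ and $t_0|\varphi'''|\le1$. For $0<t\le t_0$ put $h=(t/t_0)^{1/k}$ and

$$f_0(x)=x^2,\qquad f_1(x)=x^2+t\varphi(x/h).$$

Then $1\le f_1''\le3$ and $f_1'(0)=t/h\le1$. Both functions satisfy Assumption 2.2, and their points of minimum are at least $ct^{1-1/k}$ apart. At any design point their differences in (1.1) disagree by at most $t$. If the two laws of the data are within $v$ in total variation, then under one of them the error is at least $ct^{1-1/k}/2$ with probability at least $(1-v)/2$.

For (iii) take $t=t_0\min\{1,\omega_g(1/(10N))\}$. Each observation has conditional Hellinger affinity at least $1-1/(10N)$. By successive conditioning the joint affinity is at least $9/10$, so $v<1/2$.

For (ii) take $t=N^{-1/2}$ and use the densities of Theorem 3.4, with the errors multiplied by $t$. Write $T^2=\ell^d$, so that $d=8$ or $24$ and $a_\nu=(d-1)/d$. Let $\ell$ be the least integer with $\ell^{d-\delta}\ge2N$. Subtracting the differences of $f_0$ and dividing by $t$ puts the data in the form (3.3.2). So for large $N$, some density in the family and one of $f_0,f_1$ give error at least $ct^{1-1/k}$ with probability at least $1/3$.

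Put $a'=(a+a_\nu)/2$. For $\delta$ small enough and $N$ large, (3.4.1) gives $H_g^2(2t)\ge N^{-a'}$ throughout the family. Subadditivity gives $H_g(2t)\le\lceil2t/u\rceil H_g(u)$ for $u>0$, and hence

$$\omega_g(N^{-a})\le4t\,N^{-(a-a')/2}$$

for large $N$. As $N^{-1}=tN^{-1/2}$, assertion (ii) follows. ∎

### 4.3. *Remark*

When $g$ is known, the bound (iii) is attained up to logarithmic factors in $N$ and the remainder term in (i). Theorem 1.6 of [5] gives, for a known unimodal density and $n$ observations, a location estimate with error at most $4\omega_g(Cn^{-1}\log(n/\alpha))$ with probability at least $1-\alpha$, provided $\alpha<1/2$ and $\sqrt n\ge6\log(2/\alpha)$. Take $\alpha=n^{-2}$ and use the sign of this estimate as $S_j$. The proof of (i) then gives error at most

$$C\omega_g(CN^{-1}\log^3N)^{1-1/k}+2N^{-(\log N)/3}$$

with probability at least $1-1/N$. The loss of a power of $N$ in $\mathcal G_1$ and $\mathcal G_2$ is therefore due to ignorance of $g$.
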